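\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\erf}{\operatorname{erf}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{How much of a spike can a linear-nonlinear model capture? Exact limits at fine time resolution for neurons driven by white noise}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A linear-nonlinear (LN) model describes a neuron by a set of linear filters followed by a static nonlinearity, and it is judged by the fraction of the single-spike information that it retains. For neurons specified by their dynamics, this fraction is usually estimated by simulation. We compute its optimum over all filters and nonlinearities as the time resolution $\delta$ tends to zero. We consider single-compartment neurons in steady state, driven by Gaussian white noise, whose spikes are first arrivals at a fixed voltage. The results cover the leaky integrate-and-fire (LIF) neuron and all analytic models that satisfy an explicit nonlinearity condition, among them the exponential integrate-and-fire and Hodgkin--Huxley models. For each of these neurons, at any fixed parameters, the best one-filter model retains a limiting fraction $1/\pi$ of the information, and its filter aligns with the spike-triggered average. Further filters leave this limit unchanged while their number is small compared with $\log(1/\delta)$. When their number is large compared with $\log(1/\delta)$ but below every power of $1/\delta$, the fraction is $1/2$. For the LIF neuron we also determine the power-law regime: $\delta^{-\alpha}$ filters retain a fraction $\min(1/2+\alpha,1)$. Thus $\delta^{-1/2+o(1)}$ filters are necessary and sufficient for an asymptotically complete LN description of a neuron with a single state variable. If the input contrast is first sent to infinity, the LIF neuron shows perfect contrast gain control and obeys a different law. One filter then retains $2/\pi$ of the information, and any number of filters large compared with $\log(1/\delta)$ can retain all of it.

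\section*{Author Summary}
Physiologists often summarize a neuron by a few stimulus features and a rule that turns them into a probability of firing. We ask how good such a summary can be when the neuron obeys a differential equation, the stimulus is white noise, and spikes are timed very precisely. For a broad class of standard models, the answer does not depend on the ion channels. A spike reports two things: that the voltage has just risen above its recent values, and that it now sits at one particular level. Each accounts for half of the information. The best single feature recovers about 64\% of the first half and essentially none of the second. A slowly growing number of features recovers the whole first half, while the second requires very many. When a simple integrate-and-fire neuron is driven hard enough to encode its input in relative units, the particular level stops mattering and the second half disappears.

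\section*{Introduction}
A neuron can be described by what it is made of or by what it responds to. The first description is a differential equation for the voltage and the channel states. The second is a coding model, most often a linear-nonlinear (LN) model, in which the probability of firing depends on a few linear projections of the stimulus. How much is lost in passing from the first description to the second? Which filters lose the least? How many are needed to lose nothing?

These questions have a standard quantitative form. A spike carries a definite amount of information about the stimulus \cite{Brenner}, and a set of filters is scored by the fraction that it retains \cite{AFB}. The best filters are the maximally informative dimensions \cite{Sharpee}, which are also the maximum-likelihood filters of an LN-Poisson model \cite{Williamson}. For dynamical neurons, the scores have come mainly from simulation. Two filters retain a substantial part of the information in isolated Hodgkin--Huxley spikes \cite{AFB}. Once spikes interact, even the leaky integrate-and-fire (LIF) neuron is sensitive to arbitrarily many stimulus dimensions \cite{AF}. Analytic work has found the square-root singularity in the spike-triggered average (STA) of integrate-and-fire neurons \cite{Paninski,Badel}, and approximate LN models for a signal added to independent noise \cite{Ostojic}. These results do not bound what the best filters can achieve.

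Our starting point is the work of Famulare and Fairhall \cite{FF}. They recognized that the filtered stimulus acts as an estimator of the voltage at threshold, and they posed the problem of maximizing its information, which they treated in limiting cases. They argued that the best filter for the LIF neuron is the membrane filter at low contrast and the STA at high contrast. At high contrast they also found perfect contrast gain control, and their simulations at a fixed time step suggested that the STA model becomes complete there.

Here we solve this optimization to leading order at fine time resolution, for white noise input and spikes defined by a fixed voltage level. First, we show that the optimal LN model with few filters retains the fraction $1/\pi$, both for the LIF neuron and for a class of nonlinear models of any dimension. Second, we determine how the fraction grows with the number of filters. For the LIF neuron this gives the exact exponent of the number needed for a complete description. Third, we prove perfect gain control for the LIF neuron at infinite contrast, and we show that the best one-filter fraction there tends to $2/\pi$.

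\section*{Results}
We drive a single-compartment neuron with the white noise current $\sigma\,dW/dt$. Between spikes, the voltage $V$ and any further state variables $w$ obey
\begin{equation}
dV=b(V,w)\,dt+\sigma\,dW,\qquad dw=g(V,w)\,dt. \label{model}
\end{equation}
A spike is a first arrival of $V$ at a level $\theta$, and the neuron is in steady state with firing rate $0<r<\infty$. We treat two classes, defined precisely in Section: \emph{Neuron models}. The \emph{LIF neuron} has $b=\mu-V$ and is reset to $v_r=\theta-\Delta$, with $\Delta>0$. The \emph{nonlinear neurons} have analytic $b$ and $g$ and satisfy a curvature condition. They include the exponential and quadratic integrate-and-fire models with finite cutoff, and the Hodgkin--Huxley model. Unless stated otherwise, all parameters stay fixed as $\delta\to0$.

Let $A$ be the event that the bin $(0,\delta]$ contains a spike, and write $P_A$ and $\Ex_A$ for conditioning on $A$. A filter $h\in L^2(\mathbb R)$ defines the feature $\xi(h)=\int h\,dW$, the filtered stimulus in units of $\sigma$. An LN model consists of a finite-dimensional space $E$ of filters, the vector $Y$ of features along an orthonormal basis of $E$, and the nonlinearity $P(A\mid Y)$. Its information per spike, and the benchmark for a deterministic model \cite{AFB,FF}, are
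\begin{equation}
I(E)=\Ex_A\log\frac{P(A\mid Y)}{P(A)},\qquad I^D=\log\frac1{P(A)}.
\end{equation}
Put $\Lambda=\log(1/\delta)$, so that $I^D=\Lambda+O(1)$. Let $I_{\max}(K)$ be the supremum of $I(E)$ over $\dim E\le K$. The filters may depend on $\delta$ in any way. The STA is the function $m$ with $\langle m,h\rangle=\Ex_A\,\xi(h)$, and $\Pi_E$ is orthogonal projection onto $E$.

\subsection*{The optimal filter and the fraction $1/\pi$}
\begin{theorem}\label{few}
For the LIF neuron and for every nonlinear neuron, if $\dim E=o(\Lambda)$ as $\delta\to0$, then
\begin{equation}
\frac{I(E)}{I^D}=\frac1\pi\,\frac{\|\Pi_Em\|^2}{\|m\|^2}+o(1). \label{cos}
\end{equation}
Moreover $\|m-m_*\|=o(\|m_*\|)$, where $m_*(t)=\sqrt{2/(\pi|t|)}$ for $-1\le t\le-\delta$ and $m_*=0$ elsewhere.
\end{theorem}

The value of a small set of filters therefore depends only on its angle to the STA. The STA attains the optimum $1/\pi$, and every asymptotically optimal filter aligns with it. Since $m_*/\|m_*\|$ tends weakly to zero, any filter that does not change with $\delta$, such as the membrane filter, retains a vanishing fraction.

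\subsection*{The number of filters needed for a complete description}
\begin{theorem}\label{many}
Suppose that $K/\Lambda\to\infty$ and $(\log K)/\Lambda\to\alpha\in[0,\infty)$ as $\delta\to0$. For the LIF neuron,
\begin{equation}
\frac{I_{\max}(K)}{I^D}\longrightarrow\min\left(\tfrac12+\alpha,\,1\right).
\end{equation}
For every nonlinear neuron, all limit points of this ratio lie between $\frac12$ and $\min(\frac12+2\alpha,1)$. In particular, the limit is $\frac12$ when $\alpha=0$.
\end{theorem}

To retain a fraction tending to one, $\delta^{-1/2+o(1)}$ filters are thus necessary and sufficient for the LIF neuron. At least $\delta^{-1/4+o(1)}$ are necessary for a nonlinear neuron.

\subsection*{Perfect contrast gain control and the fraction $2/\pi$}
Let $Z(t)=\int_{-\infty}^te^s\,dW(s)$, and let $A_\infty$ be the event that $Z$ sets a new record maximum during the bin. This event involves no voltage scale.

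\begin{theorem}\label{gain}
Consider the LIF neuron.

(a) Fix $\delta$ and let $\sigma\to\infty$. Then $P(A\,\triangle\,A_\infty)\to0$. Uniformly over $E$, the nonlinearity $P(A\mid Y)$ converges in $L^1$ to $P(A_\infty\mid Y)$, and $I(E)$ converges to its value for $A_\infty$. Also $P(A_\infty)=\frac2\pi\arccos e^{-\delta}$.

(b) Define $I$, $I^D$ and $m$ from $A_\infty$, and let $\delta\to0$. Then Theorem \ref{few} holds with $2/\pi$ in place of $1/\pi$ in Eq.~\eqref{cos}. If $K/\Lambda\to\infty$, then $I_{\max}(K)/I^D\to1$.
\end{theorem}

Because $Y$ is measured in units of $\sigma$, part (a) is perfect contrast gain control for all choices of filters at once. The optimal fractions are collected below.

\begin{center}
\begin{tabular}{lccc}
\hline
Number of filters & LIF & Nonlinear neurons & LIF, $\sigma\to\infty$ first\\
\hline
$1\le K\ll\Lambda$ & $1/\pi$ & $1/\pi$ & $2/\pi$\\
$\Lambda\ll K\le\delta^{-o(1)}$ & $1/2$ & $1/2$ & $1$\\
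$K=\delta^{-\alpha}$, $\alpha>0$ & $\min(\frac12+\alpha,1)$ & at most $\min(\frac12+2\alpha,1)$ & $1$\\
\hline
\end{tabular}
\end{center}

\subsection*{Origin of the constants}
A spike in the bin requires two coincidences, each of probability about $\sqrt\delta$. The first is the \emph{approach}: the integrated input must be near its recent maximum. The second is the \emph{level}: the voltage at that maximum must lie within about $\sqrt\delta$ of $\theta$.

The approach is a convex constraint on the stimulus, and its mean is close to $m_*$. We show that a few filters can detect only this shift in the mean. It is worth $\frac12\|m_*\|^2=\Lambda/\pi$ out of the $\Lambda/2$ carried by the approach. The remainder is spread over all time scales between $\delta$ and $1$, and logarithmically spaced filters recover it.

The level can be detected only by estimating the voltage. In the LIF neuron the voltage depends on earlier spike times, and $K$ filters locate these to a precision of about $1/K$, which is worth $\log K=\alpha\Lambda$. Most of the work lies in proving that no choice of filters does better. At infinite contrast the reset is negligible and every approach produces a spike. The level then carries no information, which halves $I^D$ and turns $1/\pi$ into $2/\pi$.

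\section*{Discussion}
The results make precise the view of an LN model as a voltage estimator \cite{FF}. They confirm that the STA is asymptotically optimal at high contrast, and they extend this to every fixed contrast at fine resolution. They also show that one filter does not give a complete description at fine resolution, even with perfect gain control. Gain control nevertheless simplifies the code greatly: the number of filters needed falls from a power of $1/\delta$ to roughly its logarithm.

The same results quantify the value of modeling spike history. By Eq.~\eqref{lif} below, the LIF voltage is the sum of one stimulus filter and one spike-history filter. That single number retains a fraction tending to one, by Lemma \ref{basic}(b) and Eqs.~\eqref{dens} and \eqref{approach}. One history filter thus does the work of $\delta^{-1/2+o(1)}$ stimulus filters.

Several ingredients have precedents. The shape $m_*$ is the singularity found in \cite{Paninski,Badel}. The term $\frac12\|\Pi_Em\|^2$ appears in Gaussian approximations to the spike-triggered ensemble \cite{Pillow}; here we prove that it dominates, uniformly over filters, for the true ensemble. Lower bounds for approximating diffusions from finitely many observations of the noise go back to Clark and Cameron \cite{Clark}; see \cite{Hofmann} for general linear observations. We need more than a bound on the error, since we must exclude concentration at all finer scales. Our passage between scales is a simple version of the method of local entropy averages \cite{Hochman}. The effect of discrete sampling on survival probabilities, which enters Lemma \ref{cone}(d), was studied in \cite{Majumdar}.

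The theorems are asymptotic. Their large parameter is $\log(1/\delta)$ and we give no rate of convergence, so the fractions at experimental resolutions may be quite different. The input is white on all time scales, whereas the simulations in \cite{AFB,FF} use a finite correlation time. Our results therefore do not conflict with those simulations, or with an advantage of the membrane filter at low contrast and fixed resolution. We have not determined the crossover when $K$ is proportional to $\Lambda$, or the exact fraction for nonlinear neurons when $\alpha>0$.

\section*{Models and Methods}
Except in the gain control limit, we rescale the voltage so that $\sigma=1$. Constants $C$ and implied constants do not depend on $\delta$ or $E$, and $\delta$ is taken sufficiently small. ``With high probability'' means with probability tending to one. We write $\varphi_t$ for the centered normal density of variance $t$.

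\subsection*{Neuron models}
Write $X=(V,w)$ and $F=(b,g)$. We make two standing assumptions.

(H1) The state, the spike train and the increments of $W$ are jointly stationary. The spikes form a simple point process of rate $0<r<\infty$. The increments of $W$ after time $t$ are independent of the joint history $\cF_t$.

(H2) $F$ is real analytic, and Eq.~\eqref{model} holds between spikes. On some interval before each spike $V<\theta$, and $X$ tends to a limit $(\theta,w)$ at the spike. The state may or may not be reset there.

The neuron is \emph{nonlinear} if almost surely each such limit satisfies one of the following.

(N1) The function $v\mapsto\partial_V^2b(v,w)$ is not identically zero.

(N2) $\partial_V^2b$ vanishes everywhere, and $v\mapsto\partial_wb(\theta,w)\cdot\partial_V^2g(v,w)$ is not identically zero.

Exponential and quadratic integrate-and-fire models, with or without adaptation, satisfy (N1). For the Hodgkin--Huxley model \cite{HH}, define a spike as the first arrival at $\theta$ after a visit to a fixed lower level. Here $b$ is linear in $V$ and the gates lie in $(0,1)$. As $v\to-\infty$, the three components of $\partial_V^2g$ are asymptotic to nonzero multiples of $e^{-v/18}$, $e^{-v/20}$ and $e^{-v/80}$ (with $v$ in mV), so they are linearly independent. Also $\partial_wb(\theta,w)\ne0$, since $\theta$ cannot equal both the sodium and the potassium reversal potential. Thus (N2) holds.

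The LIF neuron satisfies (H1) and (H2), and its spike times $t_k$ form a renewal process. Its voltage and steady-state density \cite{FF} are
\begin{gather}
V(t)=U(t)-\Delta\sum_{t_k\le t}e^{-(t-t_k)},\qquad U(t)=\mu+\int_{-\infty}^te^{-(t-s)}dW(s),\label{lif}\\
p(v)=2r\int_{\max(v,v_r)}^\theta e^{(y-\mu)^2-(v-\mu)^2}dy\le C(\theta-v),\qquad v\le\theta.\label{dens}
\end{gather}

Let $P^0$ be the Palm law, the law of the process seen from a typical spike. For a stationary simple point process of finite positive rate, $P(A)\sim r\delta$. Moreover, under $P_A$ the process seen from the first spike in the bin converges to $P^0$ in total variation \cite[Chapter 1]{BB}.

\subsection*{Information analysis}
\begin{lemma}\label{basic}
(a) If $A'\subset A$ and $P_A(A')\ge1-\eta$, then $P_A\{P(A\mid Y)>2P(A'\mid Y)\}\le2\eta$.

(b) For any event $B$ determined by $Y$, $I(E)\ge P_A(B)\log(1/P(B))-\log2$. The same holds for the information in any other statistic.

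(c) $I(E)\ge\frac12\|\Pi_Em\|^2$, and $\Ex_A\xi(h)^2\le4\log(\sqrt2/P(A))$ when $\|h\|=1$.
\end{lemma}
\begin{proof}
For (a), the $P_A$-mean of $P(A\setminus A'\mid Y)/P(A\mid Y)$ is $P_A(A\setminus A')$; apply Markov's inequality. Part (b) is the data-processing inequality. For (c), use the variational bound $I(E)\ge\Ex_Af(Y)-\log\Ex e^{f(Y)}$. Take $f=\xi(\Pi_Em)$ for the first claim. Take $f=\xi(h)^2/4$ and use $I\le I^D$ for the second.
\end{proof}

\subsection*{The approach to threshold}
Put $a=2\Lambda\sqrt\delta$, $T_0=\Lambda^{-2}$ and $\beta(s)=W(0)-W(-s)$. Define the convex set of inputs
\[
\cC=\{\beta(s)\ge-a-\Lambda s\ \text{ for }0\le s\le T_0\}.
\]
Let $\tau$ be the first spike in the bin. By the convergence to $P^0$, with high $P_A$-probability the interval $[-T_0,\tau)$ contains no spike, and on it $V<\theta$ and $|b|\le\Lambda$. The oscillation of $W$ in the bin exceeds $\Lambda\sqrt\delta$ with probability $o(\delta)$. Integrating Eq.~\eqref{model} then gives $0\le\theta-V(-s)\le\beta(s)+a+\Lambda s$. Hence
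\begin{equation}
P_A\big(\cC\cap\{\theta-a\le V(0)\le\theta\}\big)\to1.\label{approach}
\end{equation}

Let $m_\cC$ be the mean input given $\cC$, defined as for the STA. We identify $E$ with $\mathbb R^K$, where $K=\dim E$.

\begin{lemma}\label{cone}
(a) $P(\cC)=\delta^{1/2+o(1)}$ and $\|m_\cC-m_*\|=O(\sqrt{\log\Lambda})$.

(b) $P(\|Y-\Pi_Em_\cC\|>t\mid\cC)\le2^{K/2}e^{-t^2/4}$.

(c) If $K=o(\Lambda)$, the density $f$ of $Y$ given $\cC$ satisfies $\log\sup f\le o(\Lambda)$.

(d) For fixed $0<\varepsilon\le1$ there is an event $\cC_\varepsilon\supset\cC$, determined by at most $1+2\Lambda/\varepsilon$ features of the input on $[-T_0,0]$, with $P(\cC_\varepsilon)\le\delta^{1/2-4\sqrt\varepsilon-o(1)}$.
\end{lemma}
\begin{proof}
Let $\cC_0=\{\beta\ge-a\text{ on }[0,T_0]\}$. Then $\cC=\{\xi+k\in\cC_0\}$, where $k=\Lambda\mathbf 1_{[-T_0,0]}$ has norm $1$. The Cameron--Martin formula and H\"older's inequality give $P(\xi\pm k\in B)\le e^{q\|k\|^2/2}P(B)^{1-1/q}$ for every event $B$ and $q>1$. Shifts of bounded norm therefore do not change exponents of $\delta$, and we omit them when computing exponents.

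Gaussian measures are log-concave \cite{Borell}, so $\psi(h)=\log P(\xi+h\in\cC)$ is concave. Also $\psi(h)+\|h\|^2/2=\log\Ex[e^{\xi(h)};\cC]$ is smooth and convex. Thus $\nabla\psi$ is $1$-Lipschitz. We have $\nabla\psi(0)=m_\cC$, while $\nabla\psi(-k)$ is the mean input $m_0$ given $\cC_0$. Hence $\|m_\cC-m_0\|\le1$.

(a) Brownian motion started at $x>0$ stays positive for a time $t$ with probability $\erf(x/\sqrt{2t})$, whose $x$-derivative is $2\varphi_t(x)$. So $P(\cC_0)=\erf(a/\sqrt{2T_0})=\delta^{1/2+o(1)}$. The It\^o representation of $\mathbf 1_{\cC_0}$ and the reflection principle give, for $0<s<T_0$,
\[
m_0(-s)=\int_0^\infty\frac{\varphi_s(x-a)-\varphi_s(x+a)}{P(\cC_0)}\,2\varphi_{T_0-s}(x)\,dx
=\frac{2\varphi_{T_0}(a)}{P(\cC_0)}\erf\left(a\sqrt{\frac{T_0-s}{2sT_0}}\right),
\]
and $m_0$ vanishes elsewhere. This is $O(1/a)$ for $s\le a^2$, and it is $\sqrt{2/(\pi s)}\,[1+O(a^2/s+s/T_0)]$ for $a^2\le s\le T_0$. So $m_0$ is within $O(1)$ in norm of the restriction of $m_*$ to $[-T_0,-a^2]$. The rest of $m_*$ has squared norm $O(\log\Lambda)$.

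(b) Concavity of $\psi$ gives $\Ex[e^{\xi(h)-\langle m_\cC,h\rangle}\mid\cC]\le e^{\|h\|^2/2}$. Average over a centered Gaussian $h\in E$ with variance $1/2$ in each coordinate. This gives $\Ex[e^{\|Y-\Pi_Em_\cC\|^2/4}\mid\cC]\le2^{K/2}$, and Markov's inequality finishes the proof.

(c) The density $f$ is log-concave; let $M=\sup f$. Integrating $f((y+y_0)/2)\ge\sqrt{f(y)f(y_0)}$ over $y$ shows that $\int\sqrt f\le2^KM^{-1/2}$. Let $\xi'$ be a white noise having correlation $\rho\in(0,1)$ with $\xi$, and let $Y'$ be its feature vector. Given $\xi$, the density of $Y'$ is at most $(1-\rho^2)^{-K/2}$. The set $\{f>M^{1/3}\}$ has volume at most $M^{-1/3}$. Splitting according to whether $Y'$ lies in this set gives
\[
P(\xi'\in\cC\mid\xi\in\cC)\le(1-\rho^2)^{-K/2}M^{-1/3}+\int_{f\le M^{1/3}}f\le\big[(1-\rho^2)^{-K/2}+2^K\big]M^{-1/3}.
\]
The event $\{\xi,\xi'\in\cC_0\}$ says, after scaling, that a planar Brownian motion stays in a wedge of angle $\vartheta=\pi-\arccos\rho$ for a time $t=T_0/a^2$. Its starting point is fixed, so this probability is asymptotic to a positive multiple of $t^{-\pi/(2\vartheta)}$ \cite{DeBlassie}. The left side above is therefore $\delta^{\pi/(2\vartheta)-1/2+o(1)}$. Hence $\limsup\Lambda^{-1}\log M\le3(\pi/(2\vartheta)-1/2)$, which tends to zero as $\rho\to1$.

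(d) Keep only the constraints at the times $s_i=a^2(1+\varepsilon)^i\le T_0$, for $0\le i\le n$, where $n\le2\Lambda/\varepsilon$ and $s_n\ge T_0/2$. Put $y_i=a+\beta(s_i)$ and $S_i=\{y_0,\dots,y_i\ge0\}$, and let $G_i=\Ex[y_i+\sqrt{\varepsilon s_i};S_i]$. A Gaussian step of variance $\varepsilon s_i$ from $y_i\ge0$, conditioned to end below zero, has mean undershoot less than $\sqrt{\varepsilon s_i}$. Therefore $\Ex[y_{i+1}+\sqrt{\varepsilon s_i};S_{i+1}]\le G_i$, and
\[
G_{i+1}\le G_i+\tfrac12\varepsilon^{3/2}\sqrt{s_i}\,P(S_i).
\]
Increasing functions of independent variables are positively correlated \cite{Harris}, so $G_i\ge\Ex[y_i^+]P(S_i)\ge\sqrt{s_i/2\pi}\,P(S_i)$. It follows that $G_{i+1}\le(1+2\varepsilon^{3/2})G_i$. Since $G_0\le3a$, we obtain $P(S_n)\le C\Lambda a\,\delta^{-4\sqrt\varepsilon}$.
\end{proof}

\subsection*{From the approach to the information}
The next statement limits what filters can detect beyond the approach. It is proved in the two sections on voltage estimation.

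\begin{proposition}\label{dom}
Let $\dim E\le\delta^{-\alpha+o(1)}$. Put $\gamma=\alpha$ for the LIF neuron and $\gamma=2\alpha$ for a nonlinear neuron, and suppose that $\gamma<1/2$. For every $\eta>0$ and all small $\delta$, there is an event $A'\subset A$ with $P_A(A')\ge1-\eta$ and
\begin{equation}
\frac{P(A'\mid Y)}{P(A)}\le\delta^{-\gamma-\eta}\,\frac{P(\cC\mid Y)}{P(\cC)}.\label{domination}
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{few}]
Here $\gamma=0$. Let $\eta$ tend to zero so slowly that Proposition \ref{dom} still applies and $K+1=o(\eta\Lambda)$. By Eq.~\eqref{domination} and Lemma \ref{cone}(b),
\begin{equation}
P_A\big(\|Y-\Pi_Em_\cC\|>\sqrt{8\eta\Lambda}\big)\le\eta+2^{K/2}\delta^{\eta}\to0.\label{conc}
\end{equation}
Bayes' rule gives $P(\cC\mid Y)/P(\cC)=(2\pi)^{K/2}e^{\|Y\|^2/2}f(Y)$. By Lemmas \ref{basic}(a) and \ref{cone}(a,c), with high $P_A$-probability
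\[
\log\frac{P(A\mid Y)}{P(A)}\le\tfrac12\|Y\|^2+o(\Lambda)\le\tfrac12\|\Pi_Em_\cC\|^2+o(\Lambda).
\]
The left side never exceeds $I^D=O(\Lambda)$, so $I(E)\le\frac12\|\Pi_Em_\cC\|^2+o(\Lambda)$.

Next apply Eq.~\eqref{conc} to the unit filter $h$ in the direction of $m-m_\cC$. The variable $(\xi(h)-\langle m_\cC,h\rangle)/\sqrt\Lambda$ tends to zero in $P_A$-probability, and its second moment is bounded by Lemma \ref{basic}(c). Its mean $\|m-m_\cC\|/\sqrt\Lambda$ therefore tends to zero. With the lower bound in Lemma \ref{basic}(c), we conclude that
\begin{equation}
I(E)=\tfrac12\|\Pi_Em\|^2+o(\Lambda),\qquad\|m-m_*\|=o(\sqrt\Lambda).\label{quad}
\end{equation}
Finally, $\|m_*\|^2=2\Lambda/\pi$ and $I^D\sim\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}, except the LIF lower bound for $\alpha>0$]
For $\gamma\ge1/2$ the upper bound is $I\le I^D$. Otherwise, Eq.~\eqref{domination} and Lemmas \ref{basic}(a) and \ref{cone}(a) give $\log(P(A\mid Y)/P(A))\le(\frac12+\gamma+\eta+o(1))\Lambda$ with $P_A$-probability at least $1-2\eta$. Hence $I(E)\le(\frac12+\gamma+3\eta+o(1))\Lambda$, and $\eta$ is arbitrary.

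For the lower bound, use the features that determine $\cC_\varepsilon$, which number fewer than $K$. Eq.~\eqref{approach} and Lemma \ref{basic}(b) give $I_{\max}(K)\ge(\frac12-4\sqrt\varepsilon-o(1))\Lambda$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection*{The gain control limit}
\begin{proof}[Proof of Theorem \ref{gain}]
(a) With $\sigma$ restored, Eq.~\eqref{lif} reads $e^t(V(t)-\theta)/\sigma=Z_\sigma(t)-S(t)$, where
\[
Z_\sigma(t)=Z(t)+\frac{\mu-\theta}\sigma e^t,\qquad S(t)=\frac\Delta\sigma\sum_{t_k\le t}e^{t_k}.
\]
The function $S$ is nondecreasing, $Z_\sigma\le S$, and $Z_\sigma(t_k)=S(t_k-)$. So $Z_\sigma$ equals its running maximum at every spike, and $S(0)\le\sup_{t\le0}Z_\sigma(t)+\Delta/\sigma$. Put $D=\max_{[0,\delta]}Z-\sup_{(-\infty,0]}Z$. It follows that $D\ge-C/\sigma$ on $A$ and $D\le C/\sigma$ off $A$, where $C$ may now depend on $\delta$.

The variable $D$ is the difference of the absolute values of two independent centered normal variables, of variances $(e^{2\delta}-1)/2$ and $1/2$. It has no atom at zero, so $P(A\,\triangle\,A_\infty)\to0$ for $A_\infty=\{D>0\}$. Also $P(D>0)=\frac2\pi\arctan\sqrt{e^{2\delta}-1}=\frac2\pi\arccos e^{-\delta}$. The uniform statements follow because conditional expectation contracts $L^1$ and $x\log x$ is uniformly continuous on $[0,1]$.

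(b) Let $V_\infty(t)=e^{-t}(Z(t)-\sup_{s\le t}Z(s))\le0$. Then $dV_\infty\le-V_\infty dt+dW$, and on $A_\infty$ it vanishes somewhere in the bin. Outside an event of probability $o(\delta)$, we have $|V_\infty|\le\Lambda$ on $[-1,1]$, and $W$ oscillates by at most $\Lambda\sqrt\delta$ in the bin. The calculation preceding Eq.~\eqref{approach} then gives $P(\cC\mid A_\infty)\to1$.

Both $P(A_\infty)$ and $P(\cC)$ are $\delta^{1/2+o(1)}$, so Eq.~\eqref{domination} holds with $\gamma=0$ and $A'=A_\infty\cap\cC$. The proofs above now give Eq.~\eqref{quad} for $K=o(\Lambda)$, and $I_{\max}(K)\ge(\frac12-o(1))\Lambda$ for $K/\Lambda\to\infty$. Divide by $I^D\sim\Lambda/2$.
\end{proof}

\subsection*{Voltage estimation in nonlinear neurons}
We prove Proposition \ref{dom} for nonlinear neurons by finding a stimulus direction that the filters cannot see but that moves the voltage at second order.

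\subsubsection*{Curvature before a spike}
Work under $P^0$, with the spike at time $0$. Let $\mathbf e$ be the unit vector along $V$, and define for $s<0$
\[
\dot\zeta=-DF(X(s))^{\mathsf T}\zeta,\quad\zeta(0)=\mathbf e,\qquad H(v,s)=\zeta(s)\cdot\partial_V^2F(v,w(s)),\qquad Q(s)=H(V(s),s).
\]
Thus $\zeta(s)$ is the gradient of the final voltage with respect to $X(s)$. As $s\uparrow0$, in case (N1) $H(v,s)$ converges to the function in (N1). In case (N2), $H(v,s)/|s|$ converges to the function in (N2). So on some interval before the spike, $H(\cdot,s)$ is never identically zero.

We claim that $Q\ne0$ almost everywhere on this interval. By analyticity, the zeros of $Q$ are covered by the sets
\[
\mathcal Z_k=\{s:\partial_v^kH(V(s),s)=0\ne\partial_v^{k+1}H(V(s),s)\},\qquad k\ge0.
\]
Each $\partial_v^kH$ is locally Lipschitz in $s$. For $s_0\in\mathcal Z_k$, Taylor expansion in $v$ therefore gives $V(s)-V(s_0)=O(|s-s_0|)$ along $\mathcal Z_k$, and the same holds for $W$.

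For fixed $s_0$ and $L$, the expected proportion of times $s$ near $s_0$ with $|W(s)-W(s_0)|\le L|s-s_0|$ tends to zero. By Fatou's lemma and Fubini's theorem, almost surely these times fail to have density one at $s_0$, for almost every $s_0$ and every integer $L$. This property is invariant under time shifts, so it also holds under $P^0$. By Lebesgue's density theorem, each $\mathcal Z_k$ is null, which proves the claim.

By Fubini's theorem we can now fix $u>0$ and $B<\infty$ such that the following hold with $P^0$-probability above $1-\eta/2$. There is no spike in $[-3u,0)$, $|X|<B$ on that interval, $|Q(-u)|>1/B$, and $\zeta(-u)\cdot\mathbf e>1/2$. Fix a small $\varepsilon>0$, depending only on $u$, $B$ and $F$. Then fix $u'<\min(\varepsilon,u/2)$ so that $W$ oscillates by less than $\varepsilon$ on $[-u-2u',-u+2u']$ with $P^0$-probability above $1-\eta/4$.

Return to the stationary law and put $t_0=-u-u'$. Let $X^\circ$ solve Eq.~\eqref{model} from $X(t_0)$ without resets, and define $\zeta$ and $Q$ along $X^\circ$. Let $G$ be the event that
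\begin{itemize}
\item $X^\circ$ exists with $|X^\circ|\le B$ on $[t_0,0]$, $|Q(-u)|\ge1/B$ and $\zeta(-u)\cdot\mathbf e\ge1/2$;
\item $W$ oscillates by at most $\varepsilon$ on $[t_0,-u+u']$;
\item $\cC$ holds and $V^\circ(0)\in[\theta-a,\theta]$.
\end{itemize}
The strict inequalities above persist under small time shifts. So the convergence to $P^0$ and Eq.~\eqref{approach} give $P_A(G)\ge1-3\eta/4-o(1)$.

\subsubsection*{A direction hidden from the filters}
In the span of the first $K+1$ nonconstant cosine modes on $[t_0,-u]$, choose a unit vector $h\perp E$. Its primitive $\bar h$ is supported on that interval, and $\|\bar h\|\ge u'/(\pi(K+1))$. Let $h'$ be the normalized indicator of $[-u,-u+u']$. Put $\lambda=\xi(h)$ and $\lambda'=\xi(h')$.

Condition on $\cF_{t_0}$ and on the noise orthogonal to $h$ and $h'$. This decides whether $\cC$ holds, leaves $(\lambda,\lambda')$ standard normal, and makes $V^\circ(0)$ a function $\Psi(\lambda,\lambda')$. Let $R$ be the smallest product of intervals containing all pairs for which $G$ holds.

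Throughout $R$, the input path is within $4\varepsilon$ of a fixed path satisfying $G$. By Gronwall's inequality, $X^\circ$ and $\zeta$ are within $C\varepsilon$ of their values for that path, where $C$ depends only on $u$, $B$ and $F$. For small $\varepsilon$ it follows that, throughout $R$ and $[t_0,-u+u']$, the function $Q$ has one sign, $|Q|\ge1/(2B)$, and $\zeta\cdot\mathbf e\ge1/4$. In particular,
\[
\partial_{\lambda'}\Psi=\int(\zeta\cdot\mathbf e)h'\,ds\ge\sqrt{u'}/4.
\]
The first variation is $\partial_\lambda X^\circ=\bar h\,\mathbf e+O(\int|\bar h|)$, and $\int|\bar h|\le\sqrt{u'}\|\bar h\|$. Hence
\[
\partial_\lambda^2\Psi=\int_{t_0}^0\zeta\cdot D^2F(X^\circ)[\partial_\lambda X^\circ,\partial_\lambda X^\circ]\,ds=\int Q\,\bar h^2\,ds+O(u'\|\bar h\|^2),
\]
with implied constants depending only on $u$, $B$ and $F$. Thus $\partial_\lambda^2\Psi$ has one sign on $R$, and its modulus is at least $\kappa=\|\bar h\|^2/(4B)\ge\delta^{2\alpha+o(1)}$.

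Put $t=\kappa\delta^{\eta/2}$, and consider the points of $R$ where $\Psi\in[\theta-a,\theta]$ and $|\partial_\lambda\Psi|<t$. Suppose $\Psi$ is convex in $\lambda$, and take two such points with $\lambda_1'\le\lambda_2'$. For $d=|\lambda_2-\lambda_1|$, monotonicity in $\lambda'$ gives
\[
\tfrac12\kappa d^2-td\le\Psi(\lambda_2,\lambda_1')-\Psi(\lambda_1,\lambda_1')\le a.
\]
So $d\le2t/\kappa+\sqrt{2a/\kappa}$. The concave case is the same with the order of the points reversed. For each $\lambda$, the admissible values of $\lambda'$ have length $O(a)$. Since $2\alpha<1/2$,
\[
P(G,\ |\partial_\lambda\Psi|<t)\le CP(\cC)\,a\,\big(\delta^{\eta/2}+\sqrt{a/\kappa}\big)=o(\delta).
\]
The event $A'=A\cap G\cap\{|\partial_\lambda\Psi|\ge t\}$ therefore has $P_A(A')\ge1-\eta$.

Now condition on $\lambda'$ as well, which determines $Y$ because $h\perp E$. As a function of $\lambda$, $\Psi$ has at most two monotone pieces in $R$. So the conditional probability of $A'$ is at most $(2a/t)\mathbf 1_\cC$. Hence $P(A'\mid Y)\le\delta^{1/2-2\alpha-\eta/2-o(1)}P(\cC\mid Y)$, which gives Eq.~\eqref{domination}. \qed

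\subsection*{Voltage estimation in the LIF neuron}
\subsubsection*{Stability of spike times}
Let $N(t)$ count the spikes in $(t_0,t]$, and put $\Phi=V+\Delta N$. If $V_{\rm free}$ is the solution from $V(t_0)$ without resets, then
\begin{equation}
\Phi(t)=V_{\rm free}(t)+\Delta\int_{t_0}^te^{-(t-s)}N(s)\,ds.\label{phi}
\end{equation}
The spikes are the first arrivals of the continuous function $\Phi$ at the levels $\theta_k=\theta+k\Delta$, $k\ge0$. These rules define a neuron for any continuous $V_{\rm free}$ starting below $\theta$.

Fix a continuous nonincreasing tolerance $0<\varrho(t)<\Delta$. The \emph{crossing interval} $J_k$ runs from the first time $l_k\ge t_0$ at which $\Phi\ge\theta_k-\varrho$ to the first time at which $\Phi\ge\theta_k+\varrho$. It begins after the $k$th spike and contains the next one.

\begin{lemma}\label{cross}
(a) For $\cF_{l_k}$-measurable $x>0$, $P(|J_k|>x\mid\cF_{l_k})\le(2\varrho(l_k)+|\mu-\theta|x)/\sqrt x$.

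(b) Put $D(t)=\Delta\sum_k\int_{J_k\cap[t_0,t]}e^{-(t-s)}ds$. Let a second neuron have free voltage $V_{\rm free}+\chi$, with $|\chi|+D<\varrho$ on $[t_0,t_1]$. On that interval, $|\Phi'-\Phi|\le|\chi|+D$ and $|N'-N|\le\sum_k\mathbf 1_{J_k}$.
\end{lemma}
\begin{proof}
(a) The drift of $\Phi$ is $\mu-V\ge\mu-\theta$. If $|J_k|>x$, then $W-W(l_k)$ stays below $2\varrho(l_k)+|\mu-\theta|x$ for a time $x$. Apply the reflection principle.

(b) As long as $|\Phi'-\Phi|\le\varrho$, the path $\Phi'$ cannot reach $\theta_k$ before $J_k$ and must reach it by the end of $J_k$. This gives the bound on $N'-N$. Eq.~\eqref{phi} then gives $|\Phi'-\Phi|\le|\chi|+D<\varrho$. By continuity, the bounds persist until $t_1$.
\end{proof}

\subsubsection*{No $K$ filters resolve the voltage much below $1/K$}
\begin{proposition}\label{list}
Let $0\le\alpha<\gamma<1/2$, and let $Y$ consist of $K\le\delta^{-\alpha+o(1)}$ features of the input before time $0$. Partition $\mathbb R$ into cells of length $\sqrt\delta$. If $S$ is a union of cells, chosen as a function of $Y$ and of total length at most $\delta^\gamma$, then $P(V(0)\in S)\to0$.
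\end{proposition}
\begin{proof}
\emph{Reduction to one scale.} Put $\eta=\gamma-\alpha$, fix an integer $n>10/\eta$, and let $M=\lfloor\delta^{-(1/2-\alpha-\eta/2)/n}\rfloor\le\delta^{-\eta/20}$. Group the cells into nested partitions with lengths $M^i\sqrt\delta$, $0\le i\le n$. The coarsest length is asymptotic to $\delta^{\alpha+\eta/2}$, so $S$ covers at most a fraction $\delta^{\eta/3}$ of a coarsest cell.

Along the nested cells containing a point of $S$, the covered fraction ends at $1$. At some step it must grow by a factor of at least $B=\delta^{-\eta/(3n)}$. The subcells where this happens fill at most a fraction $1/B$ of their parent. After a union bound over the $n$ steps, we may therefore assume that $S$ is a union of cells of length $\ell/M$ and fills at most a fraction $1/B$ of every cell of length $\ell$. Here $\sqrt\delta\le\ell\le\delta^{\alpha+\eta/2}$. Put $\varepsilon=\delta^{\eta/10}$, so that $\Lambda\sqrt\ell=o(\varepsilon)$ and $\varepsilon=o(1/M)$.

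\emph{Hiding one time window.} Fix $T$, rounded up to a multiple of $\ell$, and divide $[-T,0]$ into windows $[s_j,s_j+\ell]$. Let $H_j$ be the space of filters of mean zero supported on window $j$, and let $H=\bigoplus_jH_j$. Let $\cG$ be generated by $\cF_{-T}$ and the increments $y_j$ of $W$ across the windows. The noise on $H$ is independent of $\cG$. Allowing $S$ to depend on $\cG$, we may replace $E$ by its projection onto $H$.

Call window $j$ bad if $\operatorname{tr}(\Pi_E\Pi_{H_j})>\delta^{\eta/4}$. These traces sum to at most $K$, so the bad windows have total length at most $K\ell\delta^{-\eta/4}\to0$.

For a good window $j$, the singular value decomposition gives an orthonormal basis $e_i=e_i'\cos\omega_i+e_i''\sin\omega_i$ of $E$, with $\sum_i\sin^2\omega_i\le\delta^{\eta/4}$ and $\cos\omega_i>0$. The vectors $e_i'\in H\ominus H_j$ are orthonormal, and so are those $e_i''\in H_j$ with $\omega_i\ne0$. Let $O$ rotate $e_i'$ to $e_i$ in each of these planes and fix their orthogonal complement.

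Define a new white noise $\xi^j(h)=\xi(Oh)$, with path $W^j$. It has the same joint law with $\cG$ as $\xi$. Since $\xi(e_i)=\xi^j(e_i')$, the set $S$ is determined by
\[
\cG_j=\cG\vee\sigma\{\xi^j(h):h\in H\ominus H_j\}.
\]
The difference $\xi^j-\xi$ is a Gaussian random function $q_j\in H$, with $\Ex\|q_j\|^2=\sum_i4(1-\cos\omega_i)\le4\delta^{\eta/4}$. Markov's inequality for a high moment shows that, with high probability, $\|q_j\|\le\varepsilon$ for all good $j$. Let $V^j$ be the neuron started from $V(-T)$ and driven by $W^j$.

\emph{Effect on the voltage.} Take $t_0=-T$ and $\varrho=4\varepsilon\sqrt\ell$. With high probability, the following also hold:
\begin{itemize}
\item $N(0)<\Lambda$, $|\mu-V|\le\Lambda$ on $[-T,0]$, and $W$ oscillates by at most $\Lambda\sqrt\ell$ on each window;
\item no spike lies in a bad window or within $2\ell/\Lambda$ of a window endpoint;
\item $|J_k|\le\varepsilon\ell/\Lambda$ for all $k<\Lambda$.
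\end{itemize}
The second item holds because the excluded set has vanishing length. The third follows from Lemma \ref{cross}(a). Assume all of these, and assume $N(0)\ge1$. Let $j$ be the window of the last spike before time $0$. It contains no other spike, since $\Phi$ varies by $o(1)$ on a window.

The primitive $\bar q$ of $q_j$ vanishes at the window endpoints. By the Cauchy--Schwarz inequality, $|\bar q|\le\varepsilon\sqrt\ell$ and $\|\bar q\|\le\varepsilon\ell$. The free voltages of $V^j$ and $V$ differ by $\chi(t)=\bar q(t)-\int_{-T}^te^{-(t-s)}\bar q(s)\,ds$, so $|\chi|\le|\bar q|+\varepsilon\ell$. Also $D=O(\varepsilon\ell)$. By Lemma \ref{cross}(b), corresponding spikes of $V$ and $V^j$ lie in the same $J_k$, and $|V^j-V|=O(\varepsilon\ell)$ at all window endpoints.

Put $x_j=\theta-V^j(s_j)$, and let $\tau_j$ be the first $t\ge0$ with $W^j(s_j+t)-W^j(s_j)=x_j$. On window $j$, the path $\Phi^j(s_j)+W^j-W^j(s_j)$ is within $O(\varepsilon\ell)+\varepsilon\sqrt\ell+\Lambda\ell\le\varrho$ of $\Phi$. So $s_j+\tau_j$ lies in the crossing interval of the last spike. In particular, $\ell/\Lambda\le\tau_j\le\ell-\ell/\Lambda$ and $x_j\le2\Lambda\sqrt\ell$.

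The integral of $e^t\,dW^j$ over window $j$ is $e^{s_j}y_j+O(\Lambda\ell^{3/2})$. Solving the voltage equation from $s_j$ to $0$ therefore gives
\[
V(0)=z_j-\Delta e^{s_j+\tau_j}+O(\varepsilon\ell),\qquad
z_j=\mu+e^{s_j}\big(V^j(s_j)-\mu+y_j\big)+\int_{s_j+\ell}^0e^t\,dW^j.
\]
Let $\Theta_j$ be the set of $t\in[\ell/\Lambda,\ell-\ell/\Lambda]$ for which $z_j-\Delta e^{s_j+t}$ is within $\ell/M$ of $S$. It is determined by $\cG_j$ and has length at most $C\ell/B$, where $C$ depends on $T$. If $V(0)\in S$, then
\begin{equation}
x_j\le2\Lambda\sqrt\ell,\qquad|y_j|\le\Lambda\sqrt\ell,\qquad\tau_j\in\Theta_j.\label{hit}
\end{equation}

\emph{Summing over windows.} Now fix any good $j$ and bound the probability of Eq.~\eqref{hit}. Given $\cG_j$, the path $W^j$ on window $j$ is a Brownian bridge. So $\tau_j$ has conditional density
\[
\frac{x_j}t\,\varphi_t(x_j)\,\frac{\varphi_{\ell-t}(y_j-x_j)}{\varphi_\ell(y_j)}\le\frac{(\Lambda/\ell)^{3/2}}{\varphi_\ell(y_j)},\qquad t\in\Theta_j.
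\]
The increment $y_j$ has density $\varphi_\ell$ and is independent of $x_j$. By Eq.~\eqref{dens}, $P(x_j\le2\Lambda\sqrt\ell)\le C\Lambda^2\ell$. Thus Eq.~\eqref{hit} has probability at most $C\Lambda^{9/2}\ell/B$, and the sum over the $T/\ell$ windows tends to zero.

We have shown that $\limsup P(V(0)\in S)$ is at most the probability of no spike in an interval of length $T$. Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dom} for the LIF neuron]
Fix $0<u<1/2$, and let $A_1$ be the event that the first spike after $-u$ falls in the bin. By the renewal formula for the forward recurrence time, $P_A(A_1)$ converges to the probability that an interspike interval exceeds $u$. Choose $u$ so that this exceeds $1-\eta/2$. We first show that
\begin{equation}
P(A_1\mid\cF_{-u})\le C\delta.\label{transfer}
\end{equation}
Start the voltage at $\theta-x$, and let $t$ be its time of arrival at $\theta$. Its Girsanov density with respect to Brownian motion, up to that time, is
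\[
\exp\left(\int_{\theta-x}^\theta(\mu-y)\,dy+\frac t2-\frac12\int_0^t(\mu-V)^2ds\right)\le e^{|\mu-\theta|x+x^2/2+t/2}.
\]
The Brownian passage density is $(x/t)\varphi_t(x)$. The product is bounded for $x\ge0$ and $u\le t\le2u<1$, which proves Eq.~\eqref{transfer}.

On $A_1$ we have $V(0)=\theta+e^{-u}(V(-u)-v_*)$, where $v_*$ is an affine function of the feature $\int_{-u}^0e^t\,dW$. If also $V(0)\ge\theta-a$, then
\begin{equation}
|V(-u)-v_*|\le e^ua.\label{target}
\end{equation}
We may assume that $\gamma'=\alpha+\eta/2<1/2$. Let $Y^-$ be the features obtained by restricting the filters to times before $-u$. Let $G$ be the event that $V(-u)$ lies in a cell whose conditional probability given $Y^-$ is at most $\delta^{1/2-\gamma'}$. The other cells have total length at most $\delta^{\gamma'}$, so $P(G)\to1$ by Proposition \ref{list}.

Put $A'=A_1\cap G\cap\cC\cap\{V(0)\ge\theta-a\}$. Eqs.~\eqref{approach} and \eqref{transfer} give $P_A(A')\ge1-\eta$. Condition on $Y^-$ and on the input after $-u$, which is independent of $\cF_{-u}$. This determines $Y$, $v_*$ and $\mathbf 1_\cC$, and Eq.~\eqref{target} confines $V(-u)$ to $O(\Lambda)$ cells. Hence $P(A'\mid Y)\le C\Lambda\delta^{1/2-\gamma'}P(\cC\mid Y)$, which gives Eq.~\eqref{domination}.
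\end{proof}

\subsubsection*{Filters that attain the bound}
Write $|x|_\Delta$ for the distance from $x$ to the nearest multiple of $\Delta$.

\begin{proposition}\label{est}
Fix $0<\lambda<1/2$ and put $\ell=\delta^\lambda$. There is a function $\hat V$ of $O(\Lambda/\ell)$ features of the input before time $0$ such that $|V(0)-\hat V|_\Delta\le\ell\Lambda^{11}$ with high probability.
\end{proposition}
\begin{proof}
By stationarity we may estimate $V(T)$, where $T$ is the first multiple of $\ell$ above $\Lambda$. Let $V'$ be the neuron started at time $0$ from $\min(U(0),v_r)$ and driven by the same input.

\emph{The initial state is forgotten.} Both $U-V$ and $U-V'$ are nonnegative, decay like $e^{-t}$ between spikes, and equal $U-v_r$ just after a spike. With our choice of $V'(0)$, this gives
\[
|V'(t)-V(t)|\le\Sigma(t):=\sup_{s\le t}e^{-(t-s)}(U(s)-v_r)^+.
\]
The process $\Sigma$ is stationary and finite. Since $U$ can stay below $v_r$ for arbitrarily long, $P(\Sigma(t)\le\varepsilon)>0$ for every $\varepsilon>0$.

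Define the crossing intervals of $V$ from $t_0=t$ with $\varrho(s)=2\varepsilon e^{-(s-t)}$. Let $\Gamma_t$ be the event that
\[
|J_k|\le\frac{\varepsilon\,e^{-(l_k-t)}}{5\Delta(k+1)^2}\qquad\text{for all }k\ge0.
\]
On $\Gamma_t$ we have $D<\varrho/2$, because $e\pi^2/6<5$. Lemma \ref{cross}(a) gives
\[
P(\Gamma_t^c\mid\cF_t)\le C\sqrt\varepsilon\sum_k(k+1)\,\Ex\big[e^{-(l_k-t)/2}\mid\cF_t\big]\le C\sqrt\varepsilon.
\]
The sum is bounded because $l_k-t$ exceeds a sum of $k-1$ independent interspike intervals.

Fix $\varepsilon$ so that this bound is below $1$. Then $\{\Sigma(t)\le\varepsilon\}\cap\Gamma_t$ has positive probability. The voltage is regenerative, hence ergodic, and its path determines the input. So this event almost surely occurs for some $t\ge0$. Lemma \ref{cross}(b) then shows that $\sup_{s\ge0}e^s|V'(s)-V(s)|_\Delta$ is almost surely finite. In particular, $|V'(T)-V(T)|_\Delta\le\ell$ with high probability.

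\emph{Simulation from samples.} Use the features $U(i\ell)-\mu$ for $0\le i\le T/\ell$, and let $\tilde U$ interpolate $U$ linearly between these times. Let $\hat V$ be the voltage at time $T$ of the neuron whose free voltage differs from that of $V'$ by $\chi=\tilde U-U$. It is a function of the features.

Apply Lemma \ref{cross} to $V'$ with $t_0=0$ and $\varrho=2\Lambda\sqrt\ell$. With high probability, $|\chi|\le\Lambda\sqrt\ell$ on $[0,T]$, there are fewer than $\Lambda^2$ spikes, and by part (a) $|J_k|\le\ell\Lambda^8$ for all $k<\Lambda^2$. Then $D=O(\ell\Lambda^{10})$. Since $\chi(T)=0$, part (b) gives $|\hat V-V'(T)|_\Delta=O(\ell\Lambda^{10})$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{many}]
Fix $0<\lambda<\min(\alpha,1/2)$ and put $\nu=\delta^\lambda\Lambda^{11}$. Let $\hat V$ be the estimate of $V(-u)$ from Proposition \ref{est}, with features $Y^-$. The event
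\[
R=\big\{P\big(|V(-u)-\hat V|_\Delta\le\nu\mid Y^-\big)\ge\tfrac12\big\}
\]
has high probability. Define $B=\cC_\varepsilon\cap R\cap\{|\hat V-v_*|_\Delta\le2\nu\}$. It is determined by $O(\Lambda\delta^{-\lambda})$ features, which is fewer than $K$. Eqs.~\eqref{approach}, \eqref{transfer} and \eqref{target} give $P_A(B)\ge P_A(A_1)-o(1)$.

By Eq.~\eqref{dens}, the density of $V(-u)$ modulo $\Delta$ is bounded. For each fixed $v$, therefore,
\[
P\big(R,\ |\hat V-v|_\Delta\le2\nu\big)\le2P\big(|V(-u)-v|_\Delta\le3\nu\big)\le C\nu.
\]
The pair $(v_*,\mathbf 1_{\cC_\varepsilon})$ is independent of $\cF_{-u}$, so $P(B)\le C\nu P(\cC_\varepsilon)$. Lemmas \ref{basic}(b) and \ref{cone}(d) now give
\[
I_{\max}(K)\ge\big(P_A(A_1)-o(1)\big)\big(\tfrac12+\lambda-4\sqrt\varepsilon-o(1)\big)\Lambda.
\]
Let $\delta\to0$, and then let $u\to0$, $\varepsilon\to0$ and $\lambda\to\min(\alpha,1/2)$.
\end{proof}

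\end{document}
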